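# A stretched exponential barrier for relaxed-based matrix splitting methods for real absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast the relaxed-based matrix splitting (RMS) method can solve the real absolute value equations $Ax-B|x|=b$ when the splitting and the relaxation parameter may depend arbitrarily on $A$ and $B$, but not on $b$. For every $a\in(0,1/2]$ and every sufficiently large order $n$, we give an explicit pair $(A,B)$, with $B$ singular, for which the sign-real spectral radius of $A^{-1}B$ is less than $a$. These equations are uniquely solvable with a wide margin. Nevertheless, every RMS method has local convergence factor at least $1-\exp(-n^{1/50})$ for some real $b$. A similar bound holds for stationary multistep methods that combine past iterates and residuals with arbitrary matrix coefficients. Conversely, if the sign-real spectral radius is at most $1/2$, then an explicit splitting has local factor at most $1-32^{-n}/3$ at every solution without zero components. On this class, the worst-case distance between the best local factor and 1 is therefore $\exp(-n^{\Theta(1)})$.

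**Keywords** Absolute value equations · Relaxed-based matrix splitting method · Optimal splitting · Sign-real spectral radius · Convergence factor · Lower bound

**Mathematics Subject Classification** 65F10 · 65H10 · 90C33

## 1 Introduction

This paper concerns the speed of matrix splitting iterations for the absolute value equations (AVEs)

$$Ax-B|x|=b, \tag{1}$$

in which $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$ are given, and the absolute value is taken componentwise.

The system (1) and its connection with linear complementarity problems are studied in Rohn (2004) and Mangasarian and Meyer (2006). A survey is given by Hladík et al. (2024). For nonsingular $A$, unique solvability is decided by the sign-real spectral radius $\rho_s$ (Rump 1997): the AVEs have exactly one solution for every $b$ if and only if $\rho_s(A^{-1}B)<1$.

Many splitting methods have been proposed for (1) or for the case $B=I$. They include the Picard method (Rohn et al. 2014), the AOR method (Li 2017), the SOR-like method (Ke and Ma 2017), the modified Newton-type method (Wang et al. 2019), the fixed point iteration (Ke 2020) and the Newton-based matrix splitting method (Zhou et al. 2021). Song and Song (2023) unified these in the relaxed-based matrix splitting (RMS) method, which has a free splitting $A=Q-R$ and a relaxation parameter $\tau$. They proved convergence for a range of $\tau$ when $\|Q^{-1}R\|+\|Q^{-1}B\|<1$, and they asked how to find faster splittings and better parameters. Optimal parameters for particular splittings have been studied under norm conditions (Chen et al. 2020; Liu et al. 2024).

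Such conditions are stronger than unique solvability. Since $Q$ is arbitrary, one may still hope that a wide solvability margin can always be turned into a fast iteration. We show that it cannot.

For each $a\in(0,1/2]$ and all large $n$, we construct $(A,B)$ with $\rho_s(A^{-1}B)<a$ and the following property. For every $Q$ and $\tau$, there is a real $b$ at whose solution the RMS method has local convergence factor at least

$$1-\exp(-n^{1/50}).$$

The matrix $B$ is singular, and the method is chosen before $b$. The bound extends to stationary multistep methods built from iterates and residuals. A quantitative form of the stabilization argument of Fisher and Fuller (1958) shows that the bound is sharp up to the power of $n$.

Lower bounds for stationary methods have been obtained from characteristic polynomials by Arjevani et al. (2016), for quadratic problems and restricted coefficient matrices. Some restriction is necessary there, because an unrestricted splitting solves a linear system in one step. Likewise, for any single sign pattern of the solution of (1), some splitting has local factor zero. A bound for arbitrary $Q$ must therefore use several sign patterns together. We know of no published superpolynomial bound for arbitrary splittings of real AVEs with a fixed solvability margin.

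The proof has two parts. First, the characteristic polynomials of a fast method give a short chain of positive multiaffine functions that leads from $1+z_1\cdots z_p$ to a constant and changes the logarithmic gradient only slightly at each step. Second, every such chain is long. In the second part, we read a multiaffine function as a partition function, and $1+z_1\cdots z_p$ as a system with two competing phases.

Section 2 collects notation and lemmas. Section 3 describes the methods and the family of AVEs. The lower and upper bounds are proved in Sect. 4. Two examples follow in Sect. 5, and conclusions in Sect. 6.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm, and use the same symbols for the induced matrix norms. The vector of ones is $\mathbf 1$, and $e_i$ is the $i$th unit vector. The set of diagonal matrices with diagonal entries $\pm1$ is denoted by $\mathcal D$.

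A function is *multiaffine* if it is affine in each variable separately. Its values on a box are convex combinations of its values at the vertices.

The *sign-real spectral radius* $\rho_s(T)$ is the largest modulus of a real eigenvalue of $TD$, over all $D\in\mathcal D$.

**Lemma 1** *Let $A$ be nonsingular, $T=A^{-1}B$ and $\theta>0$.*

(i) *We have $\rho_s(T)<1/\theta$ if and only if $\det(I-TD)>0$ for every diagonal $D$ with entries in $[-\theta,\theta]$.*

(ii) (Rohn 1989; Wu and Shen 2021) *The AVEs (1) have a unique solution for every $b$ if and only if $\rho_s(T)<1$.*

For (i), note that $\rho_s(T)<1/\theta$ means that $\det(I-tTD)\ne0$ for all $D\in\mathcal D$ and $0\le t\le\theta$. The statement then follows from continuity in $t$ and multiaffinity in the entries of $D$.

**Lemma 2** (Kurtz 1992) *If a polynomial of degree $n$ has positive coefficients $a_0,\dots,a_n$ with $a_k^2>4a_{k-1}a_{k+1}$ for $0<k<n$, then all its roots are real.*

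The next lemma combines Taylor truncation, used for logarithms of zero-free polynomials in Barvinok (2016), with the grid argument of Ehlich and Zeller (1964).

**Lemma 3** *Let $0<\varepsilon<1$, $M\ge3$, $\kappa=\lceil\ln(M/\varepsilon)\rceil$ and $J=2\lceil8\kappa^2/\varepsilon\rceil$, and let $S$ be a positive integer. Let $\varphi$ be holomorphic in the strip $|\operatorname{Im}\sigma|<\pi/4$ and real on the real axis, with $|\operatorname{Im}\varphi|\le M$. If $|\varphi(k/J)|\le1$ for $k=0,\dots,JS$, then*

$$|\varphi((k+1)/J)-\varphi(k/J)|\le3\varepsilon,\qquad 0\le k<JS.$$

**Proof** Since $J$ is even, two consecutive grid points lie in an interval $[i/2,(i+1)/2]\subset[0,S]$. By the Fourier formula for $\operatorname{Im}\varphi$ on circles, the $j$th Taylor coefficient of $\varphi$ at the midpoint has modulus at most $2M(4/\pi)^j$ for $j\ge1$. The Taylor polynomial $q$ of degree $\kappa$ therefore approximates $\varphi$ on the interval with error at most $2M\sum_{j>\kappa}\pi^{-j}\le\varepsilon$.

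Let $q_*$ be the maximum of $|q|$ on the interval. Markov's polynomial inequality gives $|q'|\le4\kappa^2q_*$. Hence $q_*\le2+4\kappa^2q_*/J\le2+q_*/4$, so $q_*<4$. Between consecutive grid points, $q$ changes by at most $16\kappa^2/J\le\varepsilon$. □

The last lemma uses bases of maximal volume, which are the barycentric spanners of Awerbuch and Kleinberg (2008).

**Lemma 4** *Let $(v_j)_{j\in G}$ be a finite family in $\mathbb R^p$, and let $h$ be a positive integer with $(2h+1)^p<\exp(h/8)$. Then there are a set $G'\subset G$ of at most $ph$ indices and signs $d_j=\pm1$, $j\in G'$, such that*

$$\sum_{j\in G'}\bigl(|q^\top v_j|+d_j\,q^\top v_j\bigr)\ge\frac h4|q^\top v_k|\qquad\text{for all }q\in\mathbb R^p,\ k\in G\setminus G'.$$

**Proof** Choose disjoint sets $G'_1,\dots,G'_h$ successively. The set $G'_l$ indexes a basis of maximal volume, among the vectors not yet chosen, for the span of those vectors. It is empty if that span is zero. Let $G'$ be the union of these sets. By Cramer's rule, each $v_k$ with $k\notin G'$ is a combination of the $l$th basis with coefficients in $[-1,1]$. Thus

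$$|q^\top v_k|\le\sum_{j\in G'_l}|q^\top v_j|,\qquad l=1,\dots,h.$$

Put $\bar v_l=\sum_{j\in G'_l}v_j$. An arrangement of $h$ hyperplanes in $\mathbb R^p$ has at most $\sum_{i\le p}2^i\binom hi\le(2h+1)^p$ faces. This bounds the number of sign vectors $(\operatorname{sign}q^\top\bar v_l)_l$.

Choose independent uniform signs $\epsilon_l$. For a fixed sign vector, Hoeffding's inequality bounds by $\exp(-h/8)$ the probability that fewer than $h/4$ indices satisfy $\epsilon_lq^\top\bar v_l\ge0$. Hence some choice of signs gives at least $h/4$ such indices for every $q$.

Set $d_j=\epsilon_l$ on $G'_l$. Each such index $l$ contributes at least $|q^\top v_k|$ to the sum, and all other contributions are nonnegative. □

## 3 The RMS method and its multistep extension

Let $A=Q-R$ with $Q$ nonsingular, and let $\tau>0$. The RMS method of Song and Song (2023) is

$$\begin{cases}x^{k+1}=Q^{-1}(Rx^k+By^k+b),\\ y^{k+1}=(1-\tau)y^k+\tau|x^{k+1}|.\end{cases} \tag{2}$$

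Eliminating $y^k$ gives, for $k\ge1$,

$$x^{k+1}=x^k+(1-\tau)Q^{-1}R(x^k-x^{k-1})+\tau Q^{-1}(b+B|x^k|-Ax^k). \tag{3}$$

This is an instance, with $m=2$, of the *$m$-step residual method*

$$x^{k+1}=\sum_{j=0}^{m-1}\Bigl[E_jx^{k-j}+P_j\bigl(b+B|x^{k-j}|-Ax^{k-j}\bigr)\Bigr],\qquad\sum_{j=0}^{m-1}E_j=I. \tag{4}$$

The real matrices $E_j$ and $P_j$ may depend on $A$ and $B$ in any way, but not on $b$ or $k$. The class (4) also contains momentum variants of (3), and inexact Picard methods with a fixed number of stationary linear inner steps.

For $d\in\mathbb R^n$ and $D=\operatorname{diag}(d)$, define

$$X(w)=I-\sum_{j=0}^{m-1}w^{j+1}(E_j-P_jA),\qquad Y(w)=\sum_{j=0}^{m-1}w^{j+1}P_j,$$

$$\chi(w,d)=\det\bigl(X(w)-Y(w)BD\bigr)=\prod_{l=1}^{mn}\bigl(1-w\lambda_l(d)\bigr). \tag{5}$$

Some of the numbers $\lambda_l(d)$ may be zero. Since $X(1)=Y(1)A$, we have

$$\chi(0,d)=1,\qquad\chi(1,d)=\det Y(1)\,\det(A-BD). \tag{6}$$

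For $D\in\mathcal D$, put $\rho_D=\max_l|\lambda_l(d)|$. We call $\rho_*=\max_{D\in\mathcal D}\rho_D$ the *worst-case local factor* of the method.

In the next lemma, the error refers to the whole state. This is the pair $(x^k,y^k)$ for (2), and the last $m$ iterates for (4).

**Lemma 5** *Let $x^*$ be a solution without zero components, with sign pattern $D\in\mathcal D$. Near $x^*$, the error recursion is linear and has spectral radius $\rho_D$. For every norm and every $k$, there are arbitrarily small nonzero initial errors for which the error after $k$ steps is at least $\rho_D^k$ times the initial error.*

**Proof** Near $x^*$ we have $|x|=Dx$. For (4), the error is multiplied by a block companion matrix $\mathcal L_D$ with $\det(I-w\mathcal L_D)=\chi(w,d)$. For (2), the matrix is

$$\mathcal L_D=\begin{bmatrix}I&0\\ \tau D&I\end{bmatrix}\begin{bmatrix}Q^{-1}R&Q^{-1}B\\0&(1-\tau)I\end{bmatrix},$$

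and

$$\det(I-w\mathcal L_D)=\det\bigl[(1-w+w\tau)(I-wQ^{-1}R)-w\tau Q^{-1}BD\bigr].$$

This is the polynomial (5) of the method (3). Finally, every induced norm of $\mathcal L_D^k$ is at least $\rho_D^k$, and the first $k$ iterates stay in the orthant of $x^*$ if the initial error is small enough. □

Every sign pattern occurs for a real right-hand side: take $x^*=D\mathbf 1$ and $b=AD\mathbf 1-B\mathbf 1$.

We now define the AVEs used for the lower bound. Let $0<a\le1/2$, $n\ge16$ and $p=\lfloor n^{1/4}\rfloor$. Divide $\{1,\dots,n\}$ into consecutive groups $G_1,\dots,G_p$ of sizes $n_i\ge p^3$. We use three matrices:

- $U\in\mathbb R^{n\times p}$ has the indicator vectors of the groups as its columns.
- $V=\operatorname{diag}(1/n_i)U^\top$ takes the mean over each group, so that $VU=I$.
- $Z\in\mathbb R^{p\times p}$ has the entries $Z_{i+1,i}=1$ for $i<p$ and $Z_{1p}=-1$, and is zero elsewhere.

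Set

$$A=I-UZV,\qquad B=a\,UZV. \tag{7}$$

**Lemma 6** *The matrices (7) satisfy $\|A\|_\infty\le2$, $\|A^{-1}\|_\infty\le1+p/2$, $\|B\|_\infty=a$ and $\rho_s(A^{-1}B)<a$. For every $D=\operatorname{diag}(d)$,*

$$\det(A-BD)=1+z_1\cdots z_p,\qquad z=\mathbf 1+aVd. \tag{8}$$

**Proof** We have $V(I+aD)U=\operatorname{diag}(z)$. Hence $\det(A-BD)=\det(I-Z\operatorname{diag}(z))$, which gives (8). If $\|d\|_\infty\le1/a$, then $z\ge0$, so Lemma 1 gives $\rho_s(A^{-1}B)<a$. Since $Z^p=-I$, we have $A^{-1}=I+\frac12U(Z+\dots+Z^p)V$. The norm bounds follow. □

## 4 Convergence analysis

Throughout this section, $a\in(0,1/2]$ is fixed. The letter $C$ and the constants in $O(\cdot)$ depend only on $a$. We first study chains of multiaffine functions, and then apply the result to $\chi$.

Let $\mathcal P$ be the set of nonzero multiaffine functions of $p$ variables that are nonnegative on $[1-3a/4,1+3a/4]^p$. Interpolation at the vertices writes each $f\in\mathcal P$ as

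$$f(z)=\sum_{s\in\{0,1\}^p}c_s\prod_{i=1}^p\phi_{s_i}(z_i),\qquad c_s\ge0, \tag{9}$$

where $\phi_0(z)=1+3a/4-z$ and $\phi_1(z)=z-1+3a/4$. For $\|u\|_\infty\le a/8$, put $z_i=\exp(u_i)$, so that $|z_i-1|\le a/4$. Define

$$F(u)=\ln f(z),\qquad g=\nabla F,\qquad H=\nabla^2F,\qquad\nu=\mathbf 1/p,\qquad\gamma=\nu^\top g.$$

Thus $\gamma$ is the mean of the components of $g$, and also the derivative of $F$ along $\nu$.

Let $\mu_u$ be the probability distribution on $\{0,1\}^p$ proportional to the terms of (9). Define the random variables

$$\xi_i=z_i\,\phi_{s_i}'(z_i)/\phi_{s_i}(z_i).$$

They satisfy $\partial\xi_i/\partial u_i=\xi_i-\xi_i^2$. Both $|\xi_i|$ and $|\xi_i-\xi_i^2|$ are at most $\Lambda:=20/a^2$. Differentiation of (9) gives

$$g=\mathbb E\,\xi,\qquad H=\operatorname{Cov}(\xi)+\operatorname{diag}\bigl(\mathbb E(\xi_i-\xi_i^2)\bigr). \tag{10}$$

In particular,

$$\|g\|_\infty\le\Lambda,\qquad H\succeq-\Lambda I,\qquad H_{ii}=g_i-g_i^2,\qquad|F(u+t\nu)-F(u)|\le\Lambda|t|. \tag{11}$$

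Let $\mathcal N=\{v\in\mathbb R^p:\mathbf 1^\top v=0\}$ and $\mathcal N(r)=\{v\in\mathcal N:\|v\|_\infty\le r\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal N$.

For $f=1+z_1\cdots z_p$, the function $\gamma$ rises from nearly 0 to nearly 1 across a thin layer around $\mathcal N$. The next lemma shows that any rise of at least $1/2$ across such a layer forces $F$ to be nearly flat along $\mathcal N$.

**Lemma 7** *For each $\eta\in(0,1)$ there is a constant $C_1(a,\eta)$ with the following property. Let $f\in\mathcal P$, $W\ge1$, $r>0$ and $u^0\in\mathcal N$, with $\|u^0\|_\infty+r\le a/16$ and $p\ge C_1W^2r^{-10}$. Suppose that*

$$\gamma(u+t\nu)-\gamma(u-t\nu)\ge\tfrac12\qquad\text{for all }u\in u^0+\mathcal N(r),\ t\in[W,W+1]. \tag{12}$$

*Then $F(u^0+v)\le F(u^0)+\eta r^2p$ for all $v\in\mathcal N(r/2)$.*

**Proof** Take $C_1$ large enough that $(W+1)/p\le a/16$. All points used below then lie in the domain of $F$.

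*Step 1: an upper paraboloid.* Put $K=16\Lambda/r$. For $\bar u\in u^0+\mathcal N(r/2)$, consider the sup-convolution (see Crandall et al. 1992)

$$\Phi(\bar u)=\max_{v\in\mathcal N(r/2)}\bigl\{F(\bar u+v)-K\|v\|^2\bigr\}.$$

Let $v^*$ be a maximizer and put $u^*=\bar u+v^*$. If $v_i^*>\Lambda/K$, then $v_j^*<0$ for some $j$. The direction $e_j-e_i$ is feasible, and the objective has derivative $g_j-g_i+2K(v_i^*-v_j^*)>0$ along it, which is impossible. The case $v_i^*<-\Lambda/K$ is symmetric.

Hence $\|v^*\|_\infty\le r/16$, and the box constraints are inactive. With $\beta:=\Pi g(u^*)$, we obtain $\beta=2Kv^*$ and

$$F(u^*+v)\le F(u^*)+\be^{}\!\!\phantom{}\beta^\top v+K\|v\|^2,\qquad v\in\mathcal N(r/4). \tag{13}$$

*Step 2: stability of the gradient.* Let $u=u^*+v+t\nu$, where $v\in\mathcal N(r/8)$ and $|t|\le W+1$. Put

$$\Delta(u)=\Pi g(u)-\beta,\qquad v'=\Delta(u)/(8K).$$

Since $\|\Delta(u)\|_\infty\le4\Lambda$, we have $v'\in\mathcal N(r/32)$. By (11), applied first at $u$ and then at $u^*$,

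$$F(u+v')\ge F(u^*)+\beta^\top(v+v')+\Delta(u)^\top v'-\frac\Lambda2\bigl(\|v\|^2+\|v'\|^2\bigr)-\Lambda(W+1).$$

By (11) and (13),

$$F(u+v')\le F(u^*)+\beta^\top(v+v')+2K\bigl(\|v\|^2+\|v'\|^2\bigr)+\Lambda(W+1).$$

Therefore $\Delta(u)^\top v'\le3K(\|v\|^2+\|v'\|^2)+2\Lambda(W+1)$. Substituting $v'$ gives

$$\|\Delta(u)\|\le C\bigl(\|v\|/r+\sqrt{W/r}\bigr). \tag{14}$$

*Step 3: a bound on $\beta$.* Let $0<\alpha\le r/16$. For $\zeta\in[-\alpha,\alpha]^p$, we have $\Pi\zeta\in\mathcal N(r/8)$. Define

$$\Psi(\zeta)=\int_W^{W+1}\bigl[F(u^*+\Pi\zeta+t\nu)-F(u^*+\Pi\zeta-t\nu)\bigr]\,dt.$$

By (11), $|\Psi|\le CW$. By (14), every point in the integrand satisfies $\|\Delta\|\le C\Gamma$, where $\Gamma=\alpha\sqrt p/r+\sqrt{W/r}$.

We have $\Pi e_i=e_i-\nu$, $\sum_i\beta_i=0$ and $g=\gamma\mathbf 1+\beta+\Delta$. Together with $H_{ii}=g_i-g_i^2$, this gives

$$\begin{aligned}\sum_i\beta_i(\Pi e_i)^\top H\,\Pi e_i&=\sum_i\beta_i(g_i-g_i^2)-2\beta^\top H\nu\\&=(1-2\gamma)\|\beta\|^2-\sum_i\beta_i^3-2\beta^\top H\nu+O(\|\beta\|\Gamma).\end{aligned}$$

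The term $\beta^\top H\nu$ is the derivative of $\beta^\top\Delta$ along $\nu$, so its integral in $t$ is $O(\|\beta\|\Gamma)$. The constant terms cancel between the two parts of $\Psi$. Since $u^*+\Pi\zeta\in u^0+\mathcal N(r)$, assumption (12) yields

$$\sum_i\beta_i\,\partial_i^2\Psi(\zeta)\le-\|\beta\|^2+C\|\beta\|\Gamma\qquad\text{on }[-\alpha,\alpha]^p. \tag{15}$$

Let $\omega_1,\dots,\omega_p$ be independent, with density $\varrho(x)$ proportional to $(1-x^2)^4$ on $[-1,1]$. The variables $\varrho''(\omega_i)/\varrho(\omega_i)$ have mean zero and finite variance. Two integrations by parts and the Cauchy–Schwarz inequality give

$$\Bigl|\mathbb E\sum_i\beta_i(\partial_i^2\Psi)(\alpha\omega)\Bigr|=\frac1{\alpha^2}\Bigl|\mathbb E\Bigl[\Psi(\alpha\omega)\sum_i\beta_i\frac{\varrho''(\omega_i)}{\varrho(\omega_i)}\Bigr]\Bigr|\le\frac{CW\|\beta\|}{\alpha^2}.$$

Comparison with (15) shows that

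$$\|\beta\|\le C\bigl(W/\alpha^2+\alpha\sqrt p/r+\sqrt{W/r}\bigr).$$

Take $\alpha=\eta_1r^2$, with $\eta_1$ sufficiently small in terms of $a$ and $\eta$. Since $\sqrt p\ge\sqrt{C_1}\,Wr^{-5}$, a sufficiently large $C_1$ gives

$$\|\beta\|\le\eta r\sqrt p. \tag{16}$$

This holds for every $\bar u\in u^0+\mathcal N(r/2)$.

*Step 4: conclusion.* Let $\bar u'\in u^0+\mathcal N(r/2)$ with $\|\bar u'-\bar u\|_\infty\le r/4$. The vector $u^*-\bar u'$ is feasible in the definition of $\Phi(\bar u')$, so

$$\Phi(\bar u')\ge\Phi(\bar u)+\beta^\top(\bar u'-\bar u)-K\|\bar u'-\bar u\|^2.$$

Apply this along finer and finer subdivisions of the segment from $\bar u$ to $u^0$. By (16),

$$\Phi(\bar u)\le\Phi(u^0)+\eta r\sqrt p\,\|\bar u-u^0\|\le\Phi(u^0)+\eta r^2p/2.$$

The maximizer belonging to $u^0$ has norm at most $\eta r\sqrt p/(2K)$. Since $\|g\|\le\Lambda\sqrt p$, it follows that $\Phi(u^0)\le F(u^0)+\eta r^2p/32$. The lemma follows from $F(\bar u)\le\Phi(\bar u)$. □

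Flatness along $\mathcal N$ in turn forces $\gamma$ to pass quickly through intermediate values.

**Lemma 8** *Put $\eta_0=10^{-6}/\Lambda$. Let $f\in\mathcal P$, $0<r\le\eta_0$, $\eta_0r^2p\ge7$ and $\|u^0\|_\infty+r/2\le a/8$. Suppose that*

$$F(u^0+v)\le F(u^0)+\eta_0r^2p\qquad\text{for all }v\in\mathcal N(r/2).$$

*If $1/8\le\gamma(u^0)\le7/8$, then $\nu^\top H(u^0)\nu\ge1/32$.*

**Proof** Let $\bar\xi=\nu^\top\xi$, evaluated at $u^0$. For $\gamma_0\in[1/16,15/16]$, put

$$\mathcal S=\{s\in\{0,1\}^p:|\bar\xi-\gamma_0|\le0.01\}.$$

We claim that $\mu_{u^0}(\mathcal S)<10^{-3}$.

Suppose otherwise. Let $\tilde f\in\mathcal P$ be the sum of the terms of (9) with $s\in\mathcal S$, and mark its associated quantities with a tilde. Then $\tilde F\le F$ and $\tilde F(u^0)\ge F(u^0)-7$.

Let $v$ maximize $\tilde F(u^0+v)-\|v\|^2/100$ over $\mathcal N(r/2)$, and put $u=u^0+v$. Comparison with $v=0$ gives $\|v\|^2\le200\eta_0r^2p$. Hence the set $\mathcal I=\{i:|v_i|<r/2\}$ omits at most $800\eta_0p$ indices.

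Let $\xi_{\mathcal I}$ be the mean of the $\xi_i$ over $\mathcal I$, evaluated at $u$. For every $s\in\mathcal S$,

$$|\xi_{\mathcal I}-\gamma_0|\le0.01+\Lambda r+1600\Lambda\eta_0\le0.02. \tag{17}$$

For $i,j\in\mathcal I$, the first- and second-order conditions along $e_i-e_j$ give

$$|\tilde g_i-\tilde g_j|\le r/50,\qquad\tilde H_{ii}+\tilde H_{jj}-2\tilde H_{ij}\le0.04$$

at $u$. By the first inequality, (10) and (17), we have $|\tilde g_i-\gamma_0|\le0.03$ on $\mathcal I$. Thus $\tilde H_{ii}=\tilde g_i(1-\tilde g_i)>0.03$ on $\mathcal I$.

On the other hand, averaging the second inequality over $\mathcal I\times\mathcal I$ and using (10) and (17) gives

$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\tilde H_{ii}\le0.02+\operatorname{Var}_{\tilde\mu_u}(\xi_{\mathcal I})+\frac\Lambda{|\mathcal I|}<0.03,$$

because $p\ge7\cdot10^6\Lambda$. This contradiction proves the claim.

Fifty such windows cover $[1/16,15/16]$, so $\bar\xi$ lies in this interval with $\mu_{u^0}$-probability less than $0.05$. With $\gamma=\gamma(u^0)$, it follows that

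$$\begin{aligned}\operatorname{Var}(\bar\xi)&=\mathbb E\bigl[(\bar\xi-\tfrac1{16})(\bar\xi-\tfrac{15}{16})\bigr]+(\gamma-\tfrac1{16})(\tfrac{15}{16}-\gamma)\\&\ge-0.05\,(\tfrac7{16})^2+\tfrac{13}{256}>0.04.\end{aligned}$$

By (10), $\nu^\top H\nu\ge\operatorname{Var}(\bar\xi)-\Lambda/p\ge1/32$. □

Together, these lemmas show that a slightly weakened rise of $\gamma$ is recovered in full across a slightly wider layer. This makes every chain long.

**Theorem 9** *There are $c_1>0$ and $p_0$, depending only on $a$, such that the following holds for $p\ge p_0$. Let $f_0,\dots,f_L\in\mathcal P$, where $f_0$ is a positive multiple of $1+z_1\cdots z_p$ and $f_L$ is constant. Suppose that the associated functions $\gamma_k$ satisfy*

$$|\gamma_{k+1}(u)-\gamma_k(u)|\le\tfrac18\qquad\text{for }\|u\|_\infty\le a/8,\ 0\le k<L. \tag{18}$$

*Then $L>c_1p^{1/12}$.*

**Proof** Put $\ell=\lfloor c_1p^{1/12}\rfloor$, $r=a/(16\ell)$ and $t_*=4\ell+5$. Choose $c_1$ so small that $C_1(a,\eta_0/2)\,t_*^2r^{-10}\le p$ whenever $\ell\ge1$. For large $p$, we also have

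$$\ell\ge1,\qquad r\le\eta_0,\qquad t_*/p\le a/16,\qquad\eta_0r^2p\ge4\Lambda t_*\ge7.$$

Suppose that $L\le\ell$. We prove by induction on $k\le L$ that

$$\gamma_k(u+t\nu)\ge\tfrac78,\qquad\gamma_k(u-t\nu)\le\tfrac18 \tag{19}$$

for all $u\in\mathcal N((\ell-k)r)$ and $4k+4\le t\le t_*$. For $k=0$, this follows from $\gamma_0(u+t\nu)=1/(1+\exp(-t))$.

Assume (19) for some $k<L$. By (18), the same inequalities hold for $\gamma_{k+1}$ with the bounds $3/4$ and $1/4$. Fix $u^0\in\mathcal N((\ell-k-1)r)$. Lemma 7 applies to $f_{k+1}$ with $W=4k+4$ and $\eta=\eta_0/2$. With (11), it gives

$$F_{k+1}(u^0+t\nu+v)-F_{k+1}(u^0+t\nu)\le\tfrac12\eta_0r^2p+2\Lambda t_*\le\eta_0r^2p$$

for $|t|\le t_*$ and $v\in\mathcal N(r/2)$.

By Lemma 8, the function $t\mapsto\gamma_{k+1}(u^0+t\nu)$ has derivative at least $1/32$ whenever $|t|\le t_*$ and its value lies in $[1/8,7/8]$. Its value at $W$ is at least $3/4$. It therefore reaches $7/8$ by $t=W+4$ and cannot fall below $7/8$ afterwards. The same argument, run backwards from $-W$, gives the other inequality. This proves (19) for $k+1$.

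For $k=L$, (19) contradicts $\gamma_L\equiv0$. □

We can now prove the main result. Only the sign vectors $d\in\{\pm1\}^n$ carry spectral information about a method. The large groups in (7) let us transfer that information to a continuous box.

**Theorem 10** *For every $a\in(0,1/2]$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $m\ge1$, every $m$-step residual method (4) for the matrices (7) satisfies*

$$\rho_*\ge1-mn\,\exp\Bigl(-\frac{c\,n^{1/48}}{\ln^2(mn)}\Bigr). \tag{20}$$

**Proof** We may assume that $\delta:=1-\rho_*>0$. Put $\varepsilon=a/1500$, take $J$ from Lemma 3 with $M=\pi mn$, and set

$$S=\Bigl\lceil\ln\frac{4mn}{\delta\varepsilon}\Bigr\rceil,\qquad L=JS+1.$$

Then $L\le C\ln^2(mn)\ln(mn/\delta)$. Since $p=\lfloor n^{1/4}\rfloor$, it suffices to prove that $L>c_1p^{1/12}$ for large $p$.

Suppose that $L\le c_1p^{1/12}$. We construct a chain that contradicts Theorem 9, using the nodes

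$$w_0=1,\qquad w_k=\tanh\bigl((L-k)/J\bigr),\quad k=1,\dots,L.$$

*Step 1: dependence on one group.* Let $w\in[0,1]$. By (5) and $\rho_*<1$, we have $\chi(w,d)>0$ for every $d\in\{\pm1\}^n$. Each $d_j$ occurs in only one column of the determinant, so $\chi(w,\cdot)$ is multiaffine. It is therefore positive on $[-1,1]^n$. In particular, $\det X(w)=\chi(w,0)>0$, and

$$\chi(w,d)=\det X(w)\,\det\bigl(I_p-aVDX(w)^{-1}Y(w)UZ\bigr).$$

Let $v_j(w)^\top$ be the $j$th row of $aX(w)^{-1}Y(w)UZ$. The $i$th row of the last determinant is

$$e_i^\top-\frac1{n_i}\sum_{j\in G_i}d_jv_j(w)^\top.$$

Fix the variables outside $G_i$ anywhere in $[-1,1]$. Then

$$\chi(w,d)=\theta_0+\sum_{j\in G_i}\theta_jd_j,\qquad\theta_j=q^\top v_j(w),$$

where $\theta_0$ and $q\in\mathbb R^p$ depend only on $w$ and the fixed variables. Positivity gives $\theta_0>\sum_{j\in G_i}|\theta_j|$. Hence

$$\chi(w,d)\ge\sum_{j\in G_i}\bigl(|\theta_j|+d_j\theta_j\bigr), \tag{21}$$

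and every term on the right is nonnegative on the cube.

*Step 2: fixing a few signs.* Put $h=\lceil p^{3/2}\rceil$, which satisfies the hypothesis of Lemma 4 for large $p$. In each group, apply that lemma successively for $k=0,\dots,L$. At stage $k$, use the vectors $v_j(w_k)$ whose signs have not yet been fixed.

For large $p$, this fixes at most $(L+1)ph\le n_i/8$ signs in $G_i$. Call the other indices *free*. At every node, and for every $d\in[-1,1]^n$ having the fixed signs, Lemma 4 and (21) give

$$|\theta_j|\le\frac4h\,\chi(w_k,d)\qquad\text{for every free }j. \tag{22}$$

For $z\in[1-3a/4,1+3a/4]^p$, define $d(z)$ as follows. Keep the fixed signs, and give all free variables in $G_i$ the common value for which $\mathbf 1+aVd(z)=z$. At most one eighth of each group is fixed, so these values lie in $[-1,1]$. They lie in $[-1/2,1/2]$ if $\|z-\mathbf 1\|_\infty\le a/4$.

Define

$$f_k(z)=\chi(w_k,d(z)).$$

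By Step 1, $f_k$ is positive and multiaffine, so $f_k\in\mathcal P$. By (6) and (8), $f_0$ is a positive multiple of $1+z_1\cdots z_p$, and $f_L\equiv1$. It remains to verify (18).

*Step 3: rounding to sign vectors.* Let $\|z-\mathbf 1\|_\infty\le a/4$. Replace the free components of $d(z)$ by independent random signs with the same means, and call the result $\hat d$. Multiaffinity gives $\mathbb E\chi(w_k,\hat d)=f_k(z)$.

Perform the replacement one group at a time. Let $\chi_0$ be the value of $\chi(w_k,\cdot)$ just before $G_i$ is treated. By (21), the sum of $|\theta_j|$ over the free indices of $G_i$ is at most $2\chi_0$. By (22), each term is at most $4\chi_0/h$. The replacement therefore has conditional mean $\chi_0$ and conditional variance at most $8\chi_0^2/h$. It follows that

$$\operatorname{Var}\chi(w_k,\hat d)\le\bigl[(1+8/h)^p-1\bigr]f_k(z)^2=O(p^{-1/2})f_k(z)^2.$$

There are only $O(p^{1/12})$ nodes. For large $p$, Chebyshev's inequality and a union bound give a single vector $\hat d\in\{\pm1\}^n$ with relative error at most $\varepsilon$ at all nodes. Thus

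$$|\ln\chi(w_k,\hat d)-\ln f_k(z)|\le2\varepsilon,\qquad k=0,\dots,L. \tag{23}$$

*Step 4: consecutive functions are close.* Fix $u$ with $\|u\|_\infty\le a/8$, let $z$ be the corresponding point, and fix an index $i$. Obtain $z'$ from $z$ by changing $z_i$ by $\pm a/4$, with the sign chosen so that $|z_i'-1|\le a/4$.

The function $f_k$ is positive and affine in its $i$th variable on $[1-3a/4,1+3a/4]$. Hence

$$q_k:=f_k(z')/f_k(z)\in[1/2,2].$$

Choose sign vectors $\hat d$ and $\hat d'$ satisfying (23) for $z$ and $z'$. With principal logarithms, put

$$\psi(w)=\sum_{l=1}^{mn}\bigl[\operatorname{Log}(1-w\lambda_l(\hat d'))-\operatorname{Log}(1-w\lambda_l(\hat d))\bigr].$$

All the $\lambda_l$ here have modulus at most $1-\delta$. So $\psi$ is holomorphic near the closed unit disc and real on $[-1,1]$, and $|\operatorname{Im}\psi|\le\pi mn$ on the disc. By (23),

$$|\psi(w_k)-\ln q_k|\le4\varepsilon,\qquad|\psi(w_k)|\le1.$$

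The function $\tanh$ maps the strip $|\operatorname{Im}\sigma|<\pi/4$ onto the unit disc. Lemma 3, applied to $\psi\circ\tanh$, gives $|\psi(w_{k+1})-\psi(w_k)|\le3\varepsilon$ for $1\le k<L$. For $k=0$, the bound $|\psi'|\le2mn/\delta$ on $[0,1]$ gives

$$|\psi(1)-\psi(\tanh S)|\le\frac{4mn}{\delta}\exp(-2S)\le\varepsilon.$$

Consequently, $|\ln q_{k+1}-\ln q_k|\le11\varepsilon$ and $|q_{k+1}-q_k|\le22\varepsilon$ for all $k<L$. Finally, affinity in $z_i$ gives

$$\frac{\partial F_k}{\partial u_i}(u)=\frac{z_i(q_k-1)}{z_i'-z_i}.$$

This quantity changes by at most $176\varepsilon/a<1/8$ from $k$ to $k+1$. Averaging over $i$ proves (18). Theorem 9 now gives $L>c_1p^{1/12}$, a contradiction. □

Taking $m=2$ and using Lemma 5, we obtain the following statement for the RMS method.

**Corollary 11** *Let $a\in(0,1/2]$, let $n$ be sufficiently large in terms of $a$, and let $A,B$ be given by (7). For every splitting $A=Q-R$ and every $\tau>0$, there is a real $b$ whose unique solution lies in $\{\pm1\}^n$ and has local RMS factor at least $1-\exp(-n^{1/50})$. In any norm, a number $k$ of steps that halves every sufficiently small initial error must satisfy*

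$$k\ge\tfrac12\exp(n^{1/50}).$$

The corollary covers the RP, RAOR and RSOR methods of Song and Song (2023) with all their parameters. It also covers every nonsingular left preconditioner $P$: a splitting of $PA$ with leading matrix $Q$ gives the same iteration as the splitting of $A$ with leading matrix $P^{-1}Q$. By (20), the same bound holds for methods (4) whose memory $m$ is at most a fixed power of $n$, once $n$ is large enough.

For the opposite direction, we use the graded diagonal scaling of Fisher and Fuller (1958) and make it uniform over the sign patterns.

**Theorem 12** *Let $A$ be nonsingular and $\rho_s(A^{-1}B)\le1/2$. Put $\Omega=\operatorname{diag}(32^{-1},\dots,32^{-n})$. Then the RMS method with $Q=A\Omega^{-1}$ and $\tau=1$ satisfies*

$$\rho_*\le1-32^{-n}/3.$$

**Proof** Fix $D\in\mathcal D$ and put $N=I-A^{-1}BD$. Then $\rho_D$ is the spectral radius of $I-\Omega N$.

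Let $N_{\mathcal I}$ be the principal minor of $N$ on an index set $\mathcal I$, with $N_\emptyset=1$. It is obtained from $\det(I-A^{-1}BD)$ by setting the entries of $D$ outside $\mathcal I$ to zero. By Lemma 1, this multiaffine determinant is positive on $(-2,2)^n$. Hence

$$\tfrac12\le N_{\mathcal I\cup\{i\}}/N_{\mathcal I}\le\tfrac32,\qquad i\notin\mathcal I. \tag{24}$$

Write $\det(\lambda I+\Omega N)=\sum_{k=0}^na_k\lambda^{n-k}$. Consider the sets of size $k$ whose elements sum to $k(k+1)/2+j$. Their number is at most the number of partitions of $j$, and hence at most $2^j$. Each is obtained from $\{1,\dots,k\}$ by at most $j$ exchanges. By (24), an exchange multiplies the minor by at most 3. Therefore

$$1\le\frac{a_k}{32^{-k(k+1)/2}N_{\{1,\dots,k\}}}\le\sum_{j\ge0}\Bigl(\frac6{32}\Bigr)^j=\frac{16}{13}.$$

Using (24) again, we get

$$\frac{13}{32}\,32^{-k}\le\frac{a_k}{a_{k-1}}\le\frac{24}{13}\,32^{-k}.$$

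Thus $a_k^2/(a_{k-1}a_{k+1})\ge169/24>4$. By Lemma 2, the eigenvalues of $\Omega N$ are real and positive. Their sum is $a_1<1$, and the sum of their reciprocals is $a_{n-1}/a_n\le3\cdot32^n$. They therefore lie in $[32^{-n}/3,1)$. □

Corollary 11 and Theorem 12 give the following two-sided estimate.

**Corollary 13** *Let*

$$\delta_n=\inf_{A,B}\ \sup_{Q,\tau}\,(1-\rho_*),$$

*where the infimum is over real pairs of order $n$ with $A$ nonsingular and $\rho_s(A^{-1}B)\le1/2$, and the supremum is over all RMS methods. For all sufficiently large $n$,*

$$32^{-n}/3\le\delta_n\le\exp(-n^{1/50}).$$

For comparison, the stronger assumption $\|A^{-1}B\|\le1/2$ gives the Picard method a factor of at most $1/2$ in every dimension.

## 5 Examples

Theorem 10 is asymptotic and concerns all splittings, so we illustrate it by exact calculations rather than numerical tests.

**Example 1** The AVEs (7) are easy to solve by other means. Their solution has the form $x=b+Ut$ with $t\in\mathbb R^p$. Define

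$$h_i(s)=\frac1{n_i}\sum_{j\in G_i}\bigl(s+b_j+a|s+b_j|\bigr).$$

Then (1) is equivalent to $t_{i+1}=h_i(t_i)$ for $i<p$, together with

$$t_1+(h_p\circ\dots\circ h_1)(t_1)=0.$$

Each $h_i$ has slopes in $[1-a,1+a]$. The left-hand side of the scalar equation thus has slope at least 1, and its root satisfies $|t_1|\le2^{p+1}\|b\|_\infty$. An error in $t_1$ is amplified by at most $2^p$ in $x$.

Bisection therefore reaches accuracy $2^{-k}\|b\|_\infty$ in $O(p+k)$ steps, each with $O(n)$ arithmetic operations. The barrier belongs to the class of methods, and does not reflect the cost of solving these equations.

**Example 2** Although $A$ in (7) has a moderate condition number, some matrices $A-BD$ have very large inverses. With $z$ as in (8),

$$(A-BD)^{-1}U=U\bigl(I-Z\operatorname{diag}(z)\bigr)^{-1}.$$

The $(k+1,1)$ entry of the last inverse is $z_1\cdots z_k/(1+z_1\cdots z_p)$. Take $k=\lfloor p/2\rfloor$, with positive signs in the first $k$ groups and negative signs in the others. This entry is then at least $(1+a)^k/2$.

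Such growth alone does not force a large local factor. Replace $Z_{1p}=-1$ by $Z_{1p}=0$. The same entry becomes $(1+a)^k$, but $A^{-1}B$ is now strictly lower triangular, and the Picard method has $\rho_*=0$.

## 6 Conclusions

A wide margin of unique solvability does not guarantee that a fast RMS method exists. For the real AVEs (7) of large order, the sign-real spectral radius can be below any prescribed positive constant, while every splitting and every relaxation parameter has local factor at least $1-\exp(-n^{1/50})$ for some right-hand side. Left preconditioning, matrix momentum and polynomially many stored residuals do not remove this bound. Theorem 12 shows that it has the correct form up to the power of $n$.

The exponent $1/50$ has not been optimized, and the threshold on $n$ given by the proof is very large. The true growth of $\ln(1/\delta_n)$ remains to be determined.

The proof uses the low rank of $B$ and the fact that the method sees $|x|$ only through $B|x|$. It does not cover the case $B=I$, methods that split $B$, or general matrix relaxations of the auxiliary variable (see Li et al. 2023). Nor does it cover parameters that vary with the iteration or with $b$.

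In view of Example 2, we also leave open whether a superpolynomial bound holds when all the matrices $A-BD$ and their inverses are polynomially bounded.
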